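# Gradient estimation with black-box costs in commuting-generator circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical generative model can be trained against a cost that is known only through its values on samples, because the log-derivative trick turns each evaluation of the cost into an estimate of the whole gradient. Commuting-generator quantum circuits have a similar property when the cost is a Pauli observable. We ask whether they keep it when the cost is a classical black box, and determine exactly how much is lost. For any $n$ distinct Pauli-$X$ generators and $M$ evaluations of the cost, the optimal worst-case mean squared error per gradient component is $\Theta(\min\{n/M,1/\sqrt M\})$. For large $M$ it is $(1+o(1))(1+\sqrt n)^2/M$, whereas access to log-probabilities gives $4/M$. The lower bounds allow unlimited quantum memory and subexponentially many calls to the input circuit and its inverse. The rate $1/\sqrt M$, which does not depend on $n$, is reached by a classical projection of the parameter-shift estimate. Finally, assuming that learning with errors is hard, efficient unbiased methods have variance $\Omega(n/(M\log n))$ even when every gate of the circuit is known.

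## 1 Introduction

Generative models are often trained against a cost that can only be consulted one sample at a time, such as the result of an experiment, a simulation or a human judgement. Evaluations of the cost are then the scarce resource. Classical models use them well thanks to the log-derivative trick, or REINFORCE [1]: one sample $x$ and one value $f(x)$ give an unbiased estimate $f(x)\nabla\log p_{\boldsymbol\theta}(x)$ of all partial derivatives.

For quantum models the usual tool is the parameter-shift rule [2], which spends separate samples on each parameter. Bowles, Wierichs and Park [3] showed that this overhead disappears for circuits with commuting generators, provided that each generator commutes or anticommutes with the observable. They also remarked that generative problems may be harder, since quantum models do not supply log-probabilities.

This suggests a question about their circuits. Is the whole gradient still available at the price of one function estimate if the cost is an arbitrary function of the measured string? The absence of log-probabilities does not settle this. Any estimate of $\nabla\log p_{\boldsymbol\theta}(x)$ with the right mean and bounded variance would do, and a quantum computer might produce one together with $x$. It might also hold on to a quantum register and measure it once $f(x)$ is known.

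Existing lower bounds do not cover such strategies. The no-go theorem of Abbas et al. [4] and the bounds of Chen, Gong and Zhou [5] count copies of an unknown state under single-copy or few-copy measurements. With joint measurements, the number of copies needed at fixed precision grows only polylogarithmically with the number of parameters [4]. Coyle et al. [6] prove a Cramér–Rao bound for unbiased estimators that use the circuit only through a shot-noise oracle. Closest in spirit is Kretschmer's theorem [7] that queries to a random state preparation cannot produce strings that are much more probable than ordinary samples. On the positive side, Kerenidis [8] parallelises the parameter-shift rule for certain particle-number-preserving circuits.

In this work we answer the question with matching upper and lower bounds. We first give two methods that improve on the parameter-shift rule for all circuits with commuting Pauli generators (Sec. 3). One has an error that is independent of the number of parameters. The other is unbiased, and uses quantum memory to reduce the variance by a factor approaching four.

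We then show that both are optimal for every choice of generators in the $X$-generator ansatz of [3] (Sec. 4). The first is optimal up to a constant, and the second has the optimal constant. The main tool is a bound on the total Fisher information released by one evaluation of the cost, which holds however many copies of the state are available.

These lower bounds treat the unparameterised part of the circuit as an oracle. In Sec. 5 we remove this restriction for unbiased methods, under a standard cryptographic assumption and at the loss of a logarithm. The log-derivative trick therefore has no efficient general replacement, even in the class of circuits that was designed to have cheap gradients.

## 2 Backpropagation scaling with black-box costs

We consider the commuting-Pauli-generator circuits of [3] on $N$ qubits,

$$
|\psi_{\boldsymbol\theta}\rangle=U(\boldsymbol\theta)V|0\rangle,\qquad U(\boldsymbol\theta)=\prod_{j=1}^n e^{-i\theta_jG_j},
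$$

where $V$ is any unitary and the $G_j$ are commuting Pauli products. Measuring all qubits gives a string $x$ with probability $p_{\boldsymbol\theta}(x)$. For a cost $f:\{0,1\}^N\to\{\pm1\}$, let $\mathcal H=\sum_xf(x)|x\rangle\langle x|$. The function to be trained and its gradient $\boldsymbol g$ are

$$
C(\boldsymbol\theta)=\sum_xp_{\boldsymbol\theta}(x)f(x),\qquad
g_j=\partial_jC=i\langle\psi_{\boldsymbol\theta}|[G_j,\mathcal H]|\psi_{\boldsymbol\theta}\rangle\in[-2,2].\tag{1}
$$

Our methods extend to costs in $[-1,1]$ by rounding each value randomly to $\pm1$.

**Definition 2.1 (sample-based gradient method).** *A sample-based method with $M$ evaluations is a quantum algorithm that knows $\boldsymbol\theta$ and the generators, can call $V$ and $V^\dagger$, and can request $f(x)$ for at most $M$ classical strings $x$. It outputs a vector $\hat{\boldsymbol g}$, and its error is*

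$$
\frac1n\,\mathbb E\|\hat{\boldsymbol g}-\boldsymbol g\|^2 .
$$

The strings may be chosen adaptively and need not be samples of $p_{\boldsymbol\theta}$. Quantum registers may be kept between evaluations. For an unbiased method, the error is the average variance of the components.

Estimating $C$ with variance $1/M$ takes $M$ evaluations. When evaluations dominate the running time, backpropagation scaling in the sense of [3] therefore requires an unbiased method with error $\mathcal O(\log n/M)$. An error of at most $4/M$ is available in three neighbouring settings.

1. *Log-probabilities are available.* Each component of $f(x)\nabla\log p_{\boldsymbol\theta}(x)$ has second moment at most $4\|G_j\psi_{\boldsymbol\theta}\|^2=4$.
2. *The trainable gates are classical.* Replace $e^{-i\theta_jG_j}$ by a coin that applies $G_j$ with probability $\sin^2\theta_j\in(0,1)$. The log-derivative of the coin's probability has second moment $4$, whatever $V$ is.
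3. *The cost can be evaluated in superposition.* Apply $e^{-is\pi\mathcal H/4}$ for a random sign $s$ and measure all generators, with outcomes $\chi_j$. Then $-2s\chi_j$ has mean $g_j$. This is a form of the reversed Hadamard test [9].

Within Definition 2.1, the baseline is the parameter-shift rule with a random coordinate [2, 10]. One picks $j$ and a sign $s$ uniformly, samples $x$ at $\boldsymbol\theta+s\frac\pi4\boldsymbol e_j$, and returns $2ns f(x)\boldsymbol e_j$. The average $\tilde{\boldsymbol g}$ of $M$ such vectors satisfies

$$
\mathbb E\,\tilde{\boldsymbol g}=\boldsymbol g,\qquad \operatorname{Cov}(\tilde{\boldsymbol g})\preceq\frac{4n}M\,\mathbb I.\tag{2}
$$

## 3 Improving on the parameter-shift rule

### 3.1 Projected parameter shifts

The Fisher information matrix of a commuting-generator circuit can be obtained by measuring all generators on $V|0\rangle$ [3]. The same measurement tells us approximately which subspace contains the gradient, without any evaluation of the cost.

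**Theorem 1.** *Consider a commuting-Pauli-generator circuit. Measure all generators on $m$ copies of $V|0\rangle$, and let $\Pi$ be the orthogonal projector onto the span of the outcomes $\boldsymbol\chi_1,\dots,\boldsymbol\chi_m\in\{\pm1\}^n$. Then $\hat{\boldsymbol g}=\Pi\tilde{\boldsymbol g}$ has error at most*

$$
\frac4m+\frac{4m}M .
$$

*For $m=\lceil\sqrt M\rceil$ this is at most $12/\sqrt M$.*

*Proof*—Let $P_{\boldsymbol\chi}$ be the joint spectral projectors of the generators. They commute with $U(\boldsymbol\theta)$, so the outcomes have distribution $q(\boldsymbol\chi)=\|P_{\boldsymbol\chi}\psi_{\boldsymbol\theta}\|^2$. From (1),

$$
\boldsymbol g=\mathbb E_q[\gamma(\boldsymbol\chi)\boldsymbol\chi],\qquad
\gamma(\boldsymbol\chi)=-\frac{2\operatorname{Im}\langle\psi_{\boldsymbol\theta}|P_{\boldsymbol\chi}\mathcal H|\psi_{\boldsymbol\theta}\rangle}{q(\boldsymbol\chi)}.
$$

Cauchy–Schwarz gives $\mathbb E_q\gamma^2\le4\sum_{\boldsymbol\chi}\|P_{\boldsymbol\chi}\mathcal H\psi_{\boldsymbol\theta}\|^2=4$. The vector $\frac1m\sum_k\gamma(\boldsymbol\chi_k)\boldsymbol\chi_k$ therefore has mean $\boldsymbol g$ and total variance at most $4n/m$. It lies in the range of $\Pi$, so $\mathbb E\|(\mathbb I-\Pi)\boldsymbol g\|^2\le4n/m$.

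Since $\Pi$ is independent of $\tilde{\boldsymbol g}$ and has rank at most $m$, (2) gives $\mathbb E\|\Pi(\tilde{\boldsymbol g}-\boldsymbol g)\|^2\le4nm/M$. The two contributions to the error are orthogonal, and the claim follows. $\blacksquare$

Thus $\mathcal O(\epsilon^{-4})$ shots give root-mean-square precision $\epsilon$ for any number of parameters. The sampling argument is Maurey's empirical method [11]. Low rank of the Fisher information has previously been used to justify updating subsets of coordinates [12], but Theorem 1 needs no assumption on the rank.

### 3.2 Shifts in superposition

The projected estimate is biased. If unbiasedness is required, one can still gain a constant factor by placing the choice of parameter in superposition.

**Theorem 2.** *For commuting-Pauli-generator circuits with $n$ parameters there is an unbiased sample-based method, using $M$ evaluations and $M$ copies of $|\psi_{\boldsymbol\theta}\rangle$, in which every component has variance at most*

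$$
(1+o(1))\,\frac{(1+\sqrt n)^2}{M}.
$$

*Here $M\to\infty$ at fixed $n$, uniformly in $N$, $V$, $f$ and $\boldsymbol\theta$.*

We describe the method here and analyse its last step in App. A. Prepare an auxiliary register in the state $\alpha_0|0\rangle+\alpha_1\sum_{j=1}^n|j\rangle$, where

$$
\alpha_0^{-2}=1+\sqrt n,\qquad\alpha_1^{-2}=n+\sqrt n .
$$

Apply $G_j$ to $|\psi_{\boldsymbol\theta}\rangle$ controlled on $|j\rangle$, measure the circuit qubits, and evaluate $f$ on the outcome $x$. Finally, multiply the auxiliary basis vector $|0\rangle$ by $f(x)$.

Averaged over $x$, the auxiliary density matrix has entries $\langle v_k|v_j\rangle$ in position $(j,k)$, where $v_0=\alpha_0\mathcal H\psi_{\boldsymbol\theta}$ and $v_j=\alpha_1G_j\psi_{\boldsymbol\theta}$. With $c=1/(\alpha_0\alpha_1)$, the observables $\Xi_j=ic(|j\rangle\langle0|-|0\rangle\langle j|)$ therefore satisfy

$$
\langle\Xi_j\rangle=g_j,\qquad
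\langle\Xi_j^2\rangle=\alpha_0^{-2}+\alpha_1^{-2}=(1+\sqrt n)^2,\qquad
\langle[\Xi_j,\Xi_k]\rangle=0.\tag{3}
$$

The last identity holds because the generators commute. The $\Xi_j$ do not commute themselves, but this weaker condition is known to permit an asymptotically noiseless joint measurement on many copies [13]. App. A gives such a measurement that is exactly unbiased.

## 4 Optimality for the $X$-generator ansatz

Fix distinct nonzero strings $s_1,\dots,s_n\in\mathbb F_2^{N_0}$, and let $G_j=X^{s_j}$ act on the first $N_0$ qubits. For example, one may take a single-qubit $X$ rotation on each of $n$ qubits. The circuit may have any number $N\ge N_0$ of qubits.

Consider all sample-based methods with $M$ evaluations that make $2^{o(N)}$ calls to $V$ and $V^\dagger$. Their memory and other operations are unrestricted. Let $\mathcal E(M)$ be the infimum over these methods of the worst-case error over $N$, $V$, $f$ and $\boldsymbol\theta$.

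**Theorem 3.** *For every such set of generators:*

*(i) $\mathcal E(M)=\Theta\big(\min\{n/M,\,1/\sqrt M\}\big)$ for all $M\ge1$, with absolute constants;*

*(ii) $\displaystyle\lim_{M\to\infty}M\,\mathcal E(M)=(1+\sqrt n)^2$.*

The upper bounds are (2) and Theorems 1 and 2. We now explain the lower bounds, which are proved in App. B.

The hard inputs are mixtures of states proportional to $\mathbb I+i[h,F]$. Here $h$ is a function of the generators that encodes the gradient, and $F$ is a diagonal matrix of random values of the cost. Each copy of the input carries a random label that selects its own $F$, so without evaluations of $f$ the copies look maximally mixed.

One evaluation uncovers the coherence between a string $z$ and its $n$ neighbours $z+s_j$ in one copy. This coherence depends on all $n$ components of the gradient, but we show that it carries only a constant amount of Fisher information in total. Against a method making $Q$ calls, the instances for (i) need only $N=\mathcal O(N_0+\log(QM))$ qubits.

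For unbiased methods, the asymptotic statement implies a bound at every $M$.

**Corollary 1.** *Every unbiased method in the above class has worst-case error at least $(1+\sqrt n)^2/M$. In particular, the parameter-shift rule is within a factor of four of the best unbiased method.*

To see this, suppose that the worst-case error is $v$. Averaging $k$ independent runs gives $\mathcal E(kM)\le v/k$, and we let $k\to\infty$ in (ii).

For $n=10^4$, an unbiased method thus needs more than $2500$ evaluations to match the guarantee that one evaluation provides in the three settings of Sec. 2.

## 5 Circuits with known gates

In practice one usually knows the gates of $V$. With unlimited computation one could then calculate $\nabla\log p_{\boldsymbol\theta}(x)$, so a lower bound must rest on a computational assumption. We use the one under which Mahadev [14] constructed quantum homomorphic encryption: learning with errors (LWE), with superpolynomial noise ratio, is hard for polynomial-time quantum algorithms.

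**Theorem 4.** *Make this assumption, and consider any polynomial-time computable sequence of sets of $n$ distinct $X$-generators. There is an efficiently sampleable family of $\operatorname{poly}(n)$-size circuits $V$ with the following property. Suppose that a polynomial-time sample-based method is given the gates of $V$ and makes $M$ evaluations. Suppose also that, for every $V$ in the family and every $f$, it has error at most $v$ and bias at most $1/(8M)$ in each component. Then*

$$
v=\Omega\!\left(\frac{n}{M\log n}\right).
$$

The proof is in App. C. The circuit $V$ homomorphically prepares a state on $\mathcal O(\log n)$ qubits from an encrypted table of phases. For this state, the log-derivative of each sample belongs to a list of $\operatorname{poly}(n)$ vectors determined by the table. A method with small variance must correlate with some vector on the list. We construct an efficiently measurable observable that detects this correlation without the secret key, and hence breaks the encryption.

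The use of homomorphic encryption to hide which states were prepared follows the idea of compiled nonlocal games [15]. The list is a random vector multiplied by Hadamard codewords, a structure familiar from the Khot–Vishnoi game [16].

Theorem 4 has no counterpart for classical trainable gates. In the second setting of Sec. 2, the variance stays at $4/M$ whatever cryptography is built into $V$.

## 6 Discussion

The cheap gradients of commuting-generator circuits depend on how the cost is accessed. If it can be evaluated in superposition, $\mathcal O(\epsilon^{-2})$ evaluations give root-mean-square precision $\epsilon$. If it can only be evaluated on classical strings, the optimal number is $\Theta(\min\{n\epsilon^{-2},\epsilon^{-4}\})$, and unbiased methods need $\Omega(n\epsilon^{-2})$.

Our lower bounds are worst-case statements about one gradient estimate, and their input circuits are built for the purpose. They leave open the case $V=\mathbb I$ of IQP circuits, and they do not bound the total cost of an optimisation run. For known gates, we do not know whether the logarithm in Theorem 4 is necessary, or whether methods with substantial bias obey Theorem 3.

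## 7 Outlook

These results point to three ways of training large quantum generative models against expensive costs. One can accept bias and use the projection of Theorem 1. One can exploit structure in the cost or in the input state. Or one can learn a model of the cost that runs on the quantum computer, which restores evaluation in superposition. It would be useful to know which restricted families of costs admit the classical rate with classical evaluations alone.

## A Proof of Theorem 2

It remains to measure the $M$ auxiliary registers. We use Gaussian pointers, as in [17, 18]. Take $n$ pointers with $[q_j,p_k]=i\delta_{jk}$, each in a centred minimum-uncertainty state with momentum variance $\varsigma^2$. Apply

$$
T=\exp\Big(-i\sum_{k=1}^M\boldsymbol p\cdot\boldsymbol\Xi^{(k)}\Big)
$$

and measure the positions. Using $q_j=i\,\partial/\partial p_j$, we find

$$
T^\dagger q_jT=q_j+\sum_{k=1}^MB_j^{(k)}(\boldsymbol p),\qquad
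B_j(\boldsymbol p)=\int_0^1e^{it\boldsymbol p\cdot\boldsymbol\Xi}\,\Xi_j\,e^{-it\boldsymbol p\cdot\boldsymbol\Xi}\,dt .
$$

Write $\Xi_{\boldsymbol u}=\boldsymbol u\cdot\boldsymbol\Xi$ and $\boldsymbol e=\boldsymbol p/|\boldsymbol p|$. The conjugation in the integral fixes $\Xi_{\boldsymbol e}$. For $\boldsymbol u\perp\boldsymbol e$ one has $[\Xi_{\boldsymbol e},[\Xi_{\boldsymbol e},\Xi_{\boldsymbol u}]]=c^2\Xi_{\boldsymbol u}$, so the conjugation maps

$$
\Xi_{\boldsymbol u}\mapsto\cos(tc|\boldsymbol p|)\,\Xi_{\boldsymbol u}+\frac ic\sin(tc|\boldsymbol p|)\,[\Xi_{\boldsymbol e},\Xi_{\boldsymbol u}].
$$

By (3), the vector with entries $\beta_j(\boldsymbol p)=\langle B_j(\boldsymbol p)\rangle$ is

$$
\boldsymbol\beta(\boldsymbol p)=(\boldsymbol e\cdot\boldsymbol g)\boldsymbol e+\frac{\sin(c|\boldsymbol p|)}{c|\boldsymbol p|}\big(\boldsymbol g-(\boldsymbol e\cdot\boldsymbol g)\boldsymbol e\big).
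$$

Since $\boldsymbol p$ is isotropic, $\mathbb E\boldsymbol\beta=\kappa\boldsymbol g$ with the known constant

$$
\kappa=\frac1n+\Big(1-\frac1n\Big)\mathbb E\,\frac{\sin(c|\boldsymbol p|)}{c|\boldsymbol p|}=1-\mathcal O_n(\varsigma^2).
$$

The measured positions divided by $\kappa M$ are therefore exactly unbiased. By the triangle inequality, the standard deviation of position $j$ is at most

$$
\frac1{2\varsigma}+\Big(M\,\mathbb E\langle B_j^2\rangle+M^2\operatorname{Var}\beta_j\Big)^{1/2}.
$$

Here $\mathbb E\langle B_j^2\rangle=(1+\sqrt n)^2+\mathcal O_n(\varsigma)$ and $\operatorname{Var}\beta_j=\mathcal O_n(\varsigma^4)$. For $\varsigma=M^{-3/8}$ the bound is $(1+o(1))(1+\sqrt n)\sqrt M$. $\blacksquare$

## B Proof of Theorem 3

We prove the lower bounds at $\boldsymbol\theta=0$. Replacing $V$ by $U(\boldsymbol\theta)^\dagger V$ moves them to any other point.

### B.1 The hard instances

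Let $A:\mathbb F_2^{N_0}\to\mathbb F_2^r$ be a surjective linear map, to be chosen later, and put $d=2^r$. Relabel the strings linearly so that the first $r$ bits are their image $z$ under $A$. If the other $N_0-r$ qubits are in the state $|+\rangle$ and $f$ ignores them, the gradient is that of a circuit with generators $X^{As_j}$. We suppress these qubits from now on.

Let $t_1,\dots,t_m$ be the distinct nonzero values of $As_j$. Put $\Gamma_\mu=X^{t_\mu}$, and let $w_\mu$ be the fraction of indices $j$ with $As_j=t_\mu$.

We draw $\boldsymbol a\in\mathbb R^m$ from a prior and use Hermitian matrices $h_{\boldsymbol a}$ such that

$$
\|h_{\boldsymbol a}\|\le\eta/2,\qquad \partial_\mu h_{\boldsymbol a}=D_{\boldsymbol a}\Gamma_\mu .
$$

Here $\eta<1$, and $D_{\boldsymbol a}$ is a Hermitian matrix of norm at most one that commutes with every $\Gamma_\mu$. For real diagonal $F$ with $\|F\|\le1$, define the state

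$$
\rho_{\boldsymbol a}(F)=\frac1d\big(\mathbb I+i[h_{\boldsymbol a},F]\big)\succeq\frac{1-\eta}d\,\mathbb I.\tag{4}
$$

Add $\ell$ label qubits, choose all values $f(y,z)$ independently and uniformly, and set $F_y=\sum_zf(y,z)|z\rangle\langle z|$. The unitary $V$ will prepare a purification of

$$
\sigma=2^{-\ell}\sum_{y\in\{0,1\}^\ell}|y\rangle\langle y|\otimes\rho_{\boldsymbol a}(F_y),
$$

and $f$ ignores the purifying qubits. Write $\operatorname{tr}=\operatorname{Tr}/d$. For $As_j=t_\mu$, (1) gives

$$
g_j=2\operatorname{tr}(h_{\boldsymbol a}\Gamma_\mu)-2^{1-\ell}\sum_y\operatorname{tr}(h_{\boldsymbol a}F_y\Gamma_\mu F_y).
$$

Call the first term $\bar g_j(\boldsymbol a)$. The second has mean zero, because $\Gamma_\mu$ has zero diagonal, and variance at most $2^{-\ell}$. For $As_j=0$ we have $g_j=0$ and put $\bar g_j=0$.

### B.2 From calls to copies

We use Theorem 1.5 of Tang, Wright and Zhandry [19]. For every state $\sigma$ there is a distribution of unitaries $V$ preparing purifications of $\sigma$, on an auxiliary register of twice its dimension, with the following property. A circuit making $Q$ calls to $V$ and $V^\dagger$, averaged over $V$, can be simulated to trace distance $\varepsilon$ from $K=\mathcal O(Q^2/\varepsilon)$ copies of $\sigma$. The simulator replaces only the calls, so it leaves the evaluations of $f$ untouched.

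The labels of the $K$ copies are independent of $\boldsymbol a$ and $f$, and they are distinct except with probability $K^22^{-\ell}$. When they are distinct, the copies involve independent matrices $F_y$. Evaluations at other labels return independent coins, which the method can generate itself.

This leads to an *ideal experiment*. The method receives $\bigotimes_{k=1}^K\rho_{\boldsymbol a}(F_k)$ for independent random sign matrices $F_k$, reads at most $M$ of their diagonal entries, and estimates $\bar{\boldsymbol g}(\boldsymbol a)$.

Clipping the outputs to $[-2,2]$ does not increase the error and makes the loss bounded. The average errors in the real and ideal experiments then differ by $\mathcal O(\varepsilon+K^22^{-\ell}+2^{-\ell/2})$. Take $\varepsilon=2^{-\ell/4}$. Since $N=2(\ell+N_0)+1$ and $Q=2^{o(N)}$, the difference vanishes as $\ell\to\infty$.

It thus suffices to bound the error in the ideal experiment uniformly in $K$. By rounding the output arbitrarily finely, we may assume that it takes finitely many values.

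### B.3 The information in an evaluation

Let $\omega$ be the transcript of the ideal experiment, consisting of the entries requested, their values and the output. Let $I_\mu(\boldsymbol a)$ be its Fisher information about $a_\mu$.

**Lemma 1.** *For every $K$ and every method,*

$$
\sum_{\mu=1}^mI_\mu(\boldsymbol a)\le\frac{4\lambda^2M}{(1-\eta)^2}
$$

*with $\lambda=1$. If $D_{\boldsymbol a}=\mathbb I$, the same holds with $\lambda=\sqrt m/(1+\sqrt m)$.*

*Proof*—Each transcript determines an effect $E_\omega\succeq0$ on the $K$ copies. For fixed $F_1,\dots,F_K$, the effects of the transcripts consistent with these matrices sum to $\mathbb I$. Let $\pi_\omega$ be the probability that the matrices are consistent with $\omega$. Let $F_k^\omega$ contain the entries of $F_k$ revealed by $\omega$, with zeros elsewhere.

Call a matrix-valued polynomial $L(F)$ multilinear if it has degree at most one in each diagonal entry of $F$. The mean of $L(F_k)$ over matrices consistent with $\omega$ is then $L(F_k^\omega)$. For multilinear $L_1,\dots,L_K$ it follows that

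$$
\sum_\omega\pi_\omega\operatorname{Tr}\Big[E_\omega\bigotimes_kL_k(F_k^\omega)\Big]
=\mathbb E\prod_k\operatorname{Tr}L_k(F_k)=\prod_k\operatorname{Tr}L_k(0).\tag{5}
$$

In the same way, $\omega$ has probability $\pi_\omega\operatorname{Tr}(E_\omega\varrho_\omega)$, where $\varrho_\omega=\bigotimes_k\rho_{\boldsymbol a}(F_k^\omega)$.

As in purification bounds for the Fisher information [20], we split the derivative of the state in a convenient way. Put $\dot h_\mu=D_{\boldsymbol a}\Gamma_\mu$ and

$$
W_\mu(F)=\frac id\big((1-\lambda)\dot h_\mu F-\lambda F\dot h_\mu\big),\qquad\text{so that}\qquad\partial_\mu\rho_{\boldsymbol a}=W_\mu+W_\mu^\dagger .
$$

Let $\mathsf W_{\mu,\omega}$ be the sum over $k$ of $\varrho_\omega$ with its $k$th factor replaced by $W_\mu(F_k^\omega)$. Then $\partial_\mu\varrho_\omega=\mathsf W_{\mu,\omega}+\mathsf W_{\mu,\omega}^\dagger$. The Cauchy–Schwarz inequality $|\operatorname{Tr}E\mathsf W|^2\le\operatorname{Tr}(E\varrho)\operatorname{Tr}(E\mathsf W^\dagger\varrho^{-1}\mathsf W)$ yields

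$$
I_\mu\le4\sum_\omega\pi_\omega\operatorname{Tr}\big[E_\omega\mathsf W_{\mu,\omega}^\dagger\varrho_\omega^{-1}\mathsf W_{\mu,\omega}\big].\tag{6}
$$

Expand the two sums over copies. A term involving two different copies has $W_\mu^\dagger$ in one factor, $W_\mu$ in another and $\rho_{\boldsymbol a}$ elsewhere. It contributes zero by (5), because $W_\mu(0)=0$.

The remaining terms have $W_\mu^\dagger\rho_{\boldsymbol a}^{-1}W_\mu$ in a single factor $k$. Write $F=F_k^\omega$, and let $P=F^2$ project onto the $M_k$ revealed entries. By (4),

$$
\sum_\mu W_\mu^\dagger\rho_{\boldsymbol a}^{-1}W_\mu\preceq\frac{\lambda^2\sum_\mu\dot h_\mu P\dot h_\mu+(1-\lambda)^2\sum_\mu F\dot h_\mu^2F-\lambda(1-\lambda)L(F)}{d(1-\eta)},\tag{7}
$$

where $L(F)=\sum_\mu(\dot h_\mu F\dot h_\mu F+F\dot h_\mu F\dot h_\mu)$. The $t_\mu$ are distinct and nonzero, so $\sum_\mu\Gamma_\mu|z\rangle\langle z|\Gamma_\mu\preceq\mathbb I-|z\rangle\langle z|$ for every $z$. Hence

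$$
\sum_\mu\Gamma_\mu P\Gamma_\mu\preceq M_k\mathbb I-P .
$$

For $\lambda=1$, the numerator in (7) is therefore at most $M_k\mathbb I$. In the second case $(1-\lambda)^2m=\lambda^2$, and its first two terms are at most

$$
\lambda^2(M_k\mathbb I-P)+(1-\lambda)^2mP=\lambda^2M_k\mathbb I .
$$

In this case $L(F)$ is diagonal with entries $2\sum_\mu F_{zz}F_{z+t_\mu,z+t_\mu}$. It is multilinear and vanishes at $0$, so it contributes zero by (5).

In both cases, a second use of (4) bounds what remains of (7) by $\lambda^2M_k\rho_{\boldsymbol a}(F)/(1-\eta)^2$. We insert this into (6) and use $\sum_kM_k\le M$ for every transcript. $\blacksquare$

### B.4 From information to error

We follow the van Trees argument [21]. Let the prior have density $\nu$, and put $J=\int|\nabla\nu|^2/\nu$. Let $S_\mu$ be the derivative in $a_\mu$ of the logarithm of the joint density of $(\boldsymbol a,\omega)$. Then $\sum_\mu\mathbb ES_\mu^2=J+\sum_\mu\mathbb EI_\mu$.

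Put $\delta=\mathbb E\operatorname{tr}D_{\boldsymbol a}$. For $As_j=t_\mu$, integration by parts gives

$$
\mathbb E[(\hat g_j-\bar g_j)S_\mu]=\mathbb E\,\partial_\mu\bar g_j=2\delta .
$$

Two applications of Cauchy–Schwarz and Lemma 1 now give

$$
\frac1n\mathbb E\|\hat{\boldsymbol g}-\bar{\boldsymbol g}\|^2\ge\sum_\mu\frac{4\delta^2w_\mu}{\mathbb ES_\mu^2}\ge\frac{4\delta^2\big(\sum_\mu\sqrt{w_\mu}\big)^2}{J+4\lambda^2M/(1-\eta)^2}.\tag{8}
$$

*Part (ii).* Take $A$ to be the identity, so that $m=n$ and $w_\mu=1/n$. Let $h_{\boldsymbol a}=\sum_\mu a_\mu\Gamma_\mu$, with a smooth prior supported in $|a_\mu|\le\eta/(2n)$ that has $J<\infty$. Then $D_{\boldsymbol a}=\mathbb I$ and $\delta=1$. Since $n/\lambda^2=(1+\sqrt n)^2$, (8) gives

$$
\liminf_{M\to\infty}M\,\mathcal E(M)\ge(1-\eta)^2(1+\sqrt n)^2 .
$$

The claim follows as $\eta\to0$.

*Part (i).* Take $h_{\boldsymbol a}=\frac14\sin(4\sum_\mu a_\mu\Gamma_\mu)$, with independent centred Gaussian $a_\mu$ of variance $1/(16m)$. Then $\eta=\frac12$, $D_{\boldsymbol a}=\cos(4\sum_\mu a_\mu\Gamma_\mu)$ and $J=16m^2$. On each joint eigenvector of the $\Gamma_\mu$, the argument of the cosine is a standard Gaussian, so $\delta=e^{-1/2}$. With $\lambda=1$, (8) gives

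$$
\mathcal E(M)\ge\frac{\big(\sum_\mu\sqrt{w_\mu}\big)^2}{4e\,(M+m^2)}.\tag{9}
$$

If $n\le16\sqrt M$, take $A$ to be the identity. Then (9) is at least $n/(1028eM)$.

Otherwise choose $r$ with $8\sqrt M\le2^r<16\sqrt M$, and let $w_0$ be the fraction of indices with $As_j=0$. For a uniformly random linear map $A$, the mean of $w_0^2+\sum_\mu w_\mu^2$ is at most $1/n+2^{-r}\le2^{1-r}$. Fix a map that meets this bound, and restrict its codomain to its image. Since $r\ge3$, we have $w_0\le\frac12$. Hölder's inequality gives

$$
\Big(\sum_\mu\sqrt{w_\mu}\Big)^2\ge\frac{(\sum_\mu w_\mu)^3}{\sum_\mu w_\mu^2}\ge\frac{2^r}{16}\ge\frac{\sqrt M}2 .
$$

As $m^2<256M$, (9) is at least $1/(2056e\sqrt M)$. $\blacksquare$

## C Proof of Theorem 4

We work at $\boldsymbol\theta=0$ with security parameter $n$. We write negl for quantities smaller than every inverse polynomial.

### C.1 The circuits

A random linear map into a space of size at least $(n+1)^2$ is injective on $\{0,s_1,\dots,s_n\}$ with probability at least $\frac12$. As in App. B.1, we may therefore take the generators to be $X^{t_j}$, with distinct nonzero $t_j\in\mathbb F_2^r$ and $r=\mathcal O(\log n)$.

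For a uniformly random table $u:\mathbb F_2^r\to\mathbb Z_4$, define

$$
|\phi_u\rangle=2^{-r/2}\sum_zi^{u(z)}|z\rangle .
$$

A polynomial-size circuit of Clifford and Toffoli gates prepares this state from the table. Applied to that circuit, Mahadev's scheme [14, Theorems 5.2 and 6.2] provides the following.

- From $u$ one can efficiently generate a secret key and a classical public string $\mathsf{ct}$, containing the ciphertext and the evaluation key.
- An efficient quantum algorithm turns $\mathsf{ct}$ into a string $y$ and $r$ qubits. The secret key decodes $y$ to $b,b'\in\mathbb F_2^r$, and undoing $Z^bX^{b'}$ leaves the qubits negligibly close to $|\phi_u\rangle$.
- Even given $u$, no efficient quantum algorithm distinguishes $\mathsf{ct}$ from the public string of an independent table with more than negligible advantage.

Let $V$ be the evaluation algorithm with $\mathsf{ct}$ built in and its measurements deferred. We include its measured work qubits in $y$, which preserves the second property because $|\phi_u\rangle$ is pure. We also add $n$ idle output qubits in the state $|+\rangle$.

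Define a list $\mathcal L(u)$ of $4^r$ vectors $\boldsymbol\zeta\in\{0,\pm1\}^n$, indexed by $b,z\in\mathbb F_2^r$:

$$
\zeta_j=(-1)^{b\cdot t_j}\operatorname{Im}\,i^{u(z+t_j)-u(z)} .
$$

For a fixed index and random $u$, the entries $\zeta_j$ are independent and symmetric, with $\mathbb E\zeta_j^2=\frac12$.

For any string $x=(y,z)$, let $\boldsymbol\xi(x)$ be the vector with index $(b,z+b')$, where $b,b'$ are decoded from $y$. If decoding fails, take $b=b'=0$. In the state $Z^bX^{b'}|\phi_u\rangle$, the derivative of the probability of $z$ with respect to $\theta_j$ is $2^{1-r}\xi_j(x)$. Averaging over the table and the keys, we obtain

$$
\mathbb E\sum_x\xi_j(x)\,\partial_jp(x)\ge1-\mathrm{negl}.\tag{10}
$$

### C.2 What small bias forces

We may assume that $v\le n$, since otherwise there is nothing to prove. We may also assume that the method evaluates $f$ at exactly $M$ distinct strings $x_1,\dots,x_M$.

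Clip each output to $[-B,B]$, where $B=8M(2n^2+8)$. Since $\mathbb E\hat g_j^2\le2n^2+8$, this changes each mean by at most $1/(8M)$. The bias is now at most $1/(4M)$, and the error has not increased.

Let $\mathbb E_0$ refer to running the method with independent fair signs $c_1,\dots,c_M$ as the answers. Fix the table, the keys and $j$. Draw $f$ with independent values of mean $\delta\xi_j(x)$, where $\delta\in[-1,1]$. The bias of component $j$, averaged over $f$, equals

$$
\mathbb E_0\Big[\hat g_j\prod_{k=1}^M\big(1+\delta c_k\xi_j(x_k)\big)\Big]-\delta\sum_x\xi_j(x)\,\partial_jp(x).
$$

This polynomial in $\delta$ has degree at most $M$ and is bounded by $1/(4M)$ on $[-1,1]$. By Bernstein's inequality, its derivative at zero has modulus at most $\frac14$. From now on $\mathbb E_0$ also averages over the table and the keys. Summing over $j$ and using (10), we find for large $n$ that

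$$
\sum_{k=1}^M\mathbb E_0\big[c_k\,\hat{\boldsymbol g}\cdot\boldsymbol\xi(x_k)\big]\ge\frac n2.\tag{11}
$$

Fair answers correspond to a uniformly random $f$. For such an $f$, the idle qubits ensure that $\mathbb Eg_j^2=\sum_x(\partial_jp(x))^2\le4\cdot2^{-n}$. Hence

$$
\mathbb E_0\|\hat{\boldsymbol g}\|^2\le2nv+\mathrm{negl}.\tag{12}
$$

Consider the method's registers just after it has requested $f(x_k)$. Let $Y^\pm_{j,k}$ be the observable on these registers whose expectation is the mean of $\hat g_j$, given that $c_k=\pm1$ and that later answers are fair. Put

$$
\bar Y_{j,k}=\tfrac12(Y_{j,k}^++Y_{j,k}^-),\qquad \Xi_{j,k}=\tfrac12(Y_{j,k}^+-Y_{j,k}^-),
$$

and let $\bar Y_{j,M+1}$ be the output observable. Each $Y^\pm_{j,k}$ is the image of $\bar Y_{j,k+1}$ under a unital completely positive map. The Kadison–Schwarz inequality therefore gives

$$
\mathbb E_0\langle\bar Y_{j,k}^2\rangle+\mathbb E_0\langle\Xi_{j,k}^2\rangle
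=\tfrac12\sum_\pm\mathbb E_0\langle(Y_{j,k}^\pm)^2\rangle\le\mathbb E_0\langle\bar Y_{j,k+1}^2\rangle .
$$

Summing over $k$ shows that $\sum_k\mathbb E_0\langle\Xi_{j,k}^2\rangle\le\mathbb E_0\hat g_j^2$.

Now stop the method at a uniformly random request $k$, drop this index, and put $\Sigma=\sum_j\Xi_j^2$. Equations (11) and (12) become

$$
\mathbb E_0\langle\boldsymbol\xi(x)\cdot\boldsymbol\Xi\rangle\ge\frac n{2M},\qquad
\mathbb E_0\langle\Sigma\rangle\le\frac{2nv}M+\mathrm{negl}.\tag{13}
$$

Here the brackets denote expectation in the state conditioned on the requested string $x$.

### C.3 Removing the secret key

The vector $\boldsymbol\xi(x)$ depends on the secret key, but the list containing it does not. We construct one observable that dominates $\boldsymbol\zeta\cdot\boldsymbol\Xi$ for every vector on the list. Set

$$
\beta=\frac n{32M\sqrt r},\qquad\Delta=\beta\,\mathbb I+\frac\Sigma\beta,\qquad\Lambda_j=\Delta^{-1/2}\Xi_j\Delta^{-1/2}.
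$$

Since $\Delta^{-1}\preceq\mathbb I/\beta$, we have $\sum_j\Lambda_j^2\preceq\Delta^{-1/2}(\Sigma/\beta)\Delta^{-1/2}\preceq\mathbb I$. With $\tau=4\sqrt r$ and $(\cdot)_+$ denoting the positive part, define

$$
\mathsf A(u)=\Delta^{1/2}\Big[\tau\mathbb I+\sum_{\boldsymbol\zeta\in\mathcal L(u)}(\boldsymbol\zeta\cdot\boldsymbol\Lambda-\tau\mathbb I)_+\Big]\Delta^{1/2}.
$$

Every term of the sum is positive, so $\mathsf A(u)\succeq\boldsymbol\zeta\cdot\boldsymbol\Xi$ for all $\boldsymbol\zeta\in\mathcal L(u)$. By (13),

$$
\mathbb E_0\langle\mathsf A(u)\rangle\ge\frac n{2M}.\tag{14}
$$

For an independent table this observable is small, by the following form of the operator Khintchine inequality.

**Lemma 2.** *Let $\Lambda_j$ be Hermitian with $\sum_j\Lambda_j^2\preceq\mathbb I$, and let $\zeta_j\in\{0,\pm1\}$ be independent and symmetric. Then $\mathbb E(\boldsymbol\zeta\cdot\boldsymbol\Lambda)^{2r}\preceq4^rr!\,\mathbb I$.*

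*Proof*—Condition on which $\zeta_j$ vanish, so that the others are uniform signs. A vector-valued polynomial $\sum_Sv_S\prod_{j\in S}\zeta_j$ has mean squared norm $\sum_S\|v_S\|^2$. Multiplication by $\boldsymbol\zeta\cdot\boldsymbol\Lambda$ acts on its coefficients as $R+R^\dagger$, where $(Rv)_S=\sum_{j\in S}\Lambda_jv_{S\setminus j}$.

If the degree is less than $l$, Cauchy–Schwarz gives $\|Rv\|^2\le l\sum_{S,j}\|\Lambda_jv_S\|^2\le l\|v\|^2$. Taking adjoints degree by degree gives the same bound for $R^\dagger$. Starting from a constant unit vector, $r$ multiplications therefore give a norm of at most $\prod_{l=1}^r2\sqrt l$. $\blacksquare$

For real $t$ we have $(t-\tau)_+\le t^{2r}/\tau^{2r-1}$. For an independent table $u'$, each of the $4^r$ positive parts in $\mathsf A(u')$ thus has mean at most $\tau(4r/\tau^2)^r\,\mathbb I=\tau4^{-r}\,\mathbb I$. It follows that $\mathbb E_{u'}\mathsf A(u')\preceq2\tau\Delta$. Using (13),

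$$
\mathbb E_0\mathbb E_{u'}\langle\mathsf A(u')\rangle\le8\sqrt r\Big(\beta+\frac{2nv}{M\beta}\Big)+\mathrm{negl}=\frac n{4M}+512\,rv+\mathrm{negl}.\tag{15}
$$

### C.4 The distinguisher

Given $\mathsf{ct}$ and a table, we can estimate $\langle\mathsf A\rangle$ efficiently without the secret key. The stopped state is prepared by running the method with fair coins as answers. To block-encode $Y^\pm_{j,k}/B$, we run the rest of the method coherently, encode $\hat g_j/B$ in the amplitude of an extra qubit, and uncompute.

Block encodings are closed under sums, products and polynomials at polynomial cost [22]. The spectrum of $\Delta$ lies between an inverse polynomial and a polynomial, and the list has polynomial length. The functions $t^{\pm1/2}$ and $(t-\tau)_+$ have polynomially bounded Lipschitz constants on the relevant intervals. They therefore have approximations of polynomial degree to any inverse-polynomial accuracy.

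A Hadamard test now gives a polynomially bounded estimator of $\langle\mathsf A\rangle$ with any prescribed inverse-polynomial bias. By the security of the encryption, its mean changes negligibly when the encrypted table is replaced by an independent one. The left-hand sides of (14) and (15) thus differ negligibly, and we conclude that

$$
v\ge\frac n{2048\,rM}-\mathrm{negl}.
$$

Since $r=\mathcal O(\log n)$ and $M\le\operatorname{poly}(n)$, this proves the theorem. $\blacksquare$
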